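# Causal Additive Models with Overlapping Variable Sets: A Complete Identifiability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variables of a system are often spread over several datasets, and some are never recorded together. We determine which collections of marginal distributions identify a nonlinear causal additive model. For analytic mechanisms and generic noise densities, the graph, the mechanisms and the joint distribution are identifiable if and only if no set of parents can be hidden in the noise of their child. This condition is graphical and can be checked in polynomial time. When it fails, we list all compatible models. For a broad class of smooth noises and generic mechanisms, we also show that measuring two variables at a time suffices, and we give a procedure that recovers the model with $O(p^3)$ additive regressions.

## 1 INTRODUCTION

Causal discovery usually starts from a joint sample of all variables. In many applications each study records only some of them. One must then ask which joint causal models agree with the available marginals (Tillman et al., 2008; Gresele et al., 2022). Causal Additive Models (CAMs) (Bühlmann et al., 2014) are a natural nonlinear class in which to pose this question.

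Huang et al. (2020) give sufficient conditions for identifying the graph in linear non-Gaussian models. Schkoda et al. (2025) study two datasets that each omit one variable. They recover the dependence between the omitted variables when these can be certified to be non-adjacent, or in linear models under further graphical conditions.

For CAMs, Suzuki et al. (2026) enumerate the graphs that agree with the unobserved causal and backdoor paths found in each dataset. They prove that the true graph is on the list when these findings are correct. The list can contain many graphs, and their result leaves open when the data determine one.

We use a definition that Pham et al. (2026) developed for a single dataset. A CAM remains a CAM when observed variables are reclassified as hidden, so visibility can be defined relative to any subset. A variable whose removal makes a visible pair invisible must then be a parent of one member of the pair. Our criterion for identifiability from overlapping datasets can be restated in similar terms (Proposition 1). To our knowledge, no necessary and sufficient criterion was previously known for a nonlinear class.

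We make three contributions.

- For every DAG and every family of measured subsets, we describe all CAMs with the same marginals, assuming analytic mechanisms and generic noise (Theorem 1). This includes edges between variables never measured together. The competing models may have any DAG and any noise.
- For smooth noise and generic mechanisms, we show that visibility relative to a large set can be tested without observing that set jointly. It follows that bivariate marginals identify the model, whatever the in-degree (Theorem 2).
- We give a search procedure for bivariate marginals and prove it correct (Theorem 3). In contrast, methods that merge the independence and visibility findings of individual datasets can require $p-2$ of the $p$ variables at once.

Section 2 fixes notation, Section 3 states the identifiability results, and Section 4 treats search. Section 5 discusses limitations. Further related work is in Appendix A, and proofs are in Appendix B.

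## 2 PRELIMINARIES

### 2.1 The causal model

Let $G$ be a DAG on $V=\{1,\dots,p\}$, with $p\ge2$. Write $\mathrm{pa}(j)$ for the parents of $j$ and $\mathrm{an}(I)$ for the ancestors of a set $I$, including $I$ itself. A CAM is a system

$$x_j=\sum_{i\in \mathrm{pa}(j)}f_{ji}(x_i)+n_j,\qquad j\in V, \tag{1}$$

with independent noises $n_j$. A constant mechanism $f_{ji}$ counts as an absent edge. Models that differ only by constants moved between mechanisms and noises are regarded as equal.

A *design* $\mathcal S$ is a family of subsets of $V$ whose union is $V$. Two CAMs on $V$ are *$\mathcal S$-equivalent* if they give $x_S$ the same law for every $S\in\mathcal S$.

### 2.2 Visible and invisible pairs

The following notions are due to Maeda and Shimizu (2021). Pham et al. (2026) made them relative to a subset.

**Definition 1.** Let $a,b\in X'\subseteq V$. An *unobserved causal path* (UCP) with respect to $X'$ is a path $a\to\cdots\to u\to b$ with $u\notin X'$. An *unobserved backdoor path* (UBP) is a path $a\leftarrow u\leftarrow\cdots\leftarrow s\to\cdots\to u'\to b$ with $u,u'\notin X'$, where $s$ may equal $u$ or $u'$. The pair $(a,b)$ is *visible* with respect to $X'$ if no UCP or UBP joins it, and *invisible* otherwise.

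We use only these graphical definitions. We do not assume the residual-faithfulness condition of those papers.

## 3 IDENTIFYING CAUSAL MODELS FROM OVERLAPPING VARIABLE SETS

### 3.1 Utilizing detachable parents

**Definition 2 (detachable parents).** Let $\emptyset\ne I\subseteq\mathrm{pa}(j)$, and let $G^-$ be $G$ without the edges from $I$ to $j$. The set $I$ is *detachable* from $j$ if

$$\mathrm{an}(I)\cap\mathrm{an}_{G^-}(S)=\emptyset\quad\text{for every }S\in\mathcal S\text{ with }j\in\mathrm{an}(S). \tag{2}$$

This says that $I$ can be hidden without making a relevant pair invisible.

**Proposition 1.** Let $j\in\mathrm{an}(S)$ and $X'=\mathrm{an}_{G^-}(S)$. The intersection in Eq. (2) is empty if and only if $I\cap X'=\emptyset$ and every pair in $X'$ is visible in $G$ with respect to $X'$.

A *detachment* deletes the edges from a detachable set $I$ to $j$. It replaces $n_j$ by an independent noise with the law of $n_j+\sum_{i\in I}f_{ji}(x_i)$.

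**Lemma 1.** For any mechanisms and noises, a detachment produces an $\mathcal S$-equivalent CAM.

Our main result is that, generically, there is no other ambiguity.

Let $\mathcal A_N$ consist of the functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$ that extend holomorphically to $|\mathrm{Im}\,z|<1/N$ and satisfy $|f(z)|\le\exp(N(1+|z|)^N)$ there. Put $\mathcal A=\bigcup_N\mathcal A_N$. Up to constants, $\mathcal A$ contains all polynomials, exponentials, sinusoids, and finite sums of logistic sigmoids or Gaussian kernels.

Let $\mathcal D$ be the complete metric space of $p$-tuples of probability densities on $\mathbb R$ with the $L^1$ distance. A subset is *residual* if it contains a countable intersection of dense open sets.

**Theorem 1.** There is a residual set $\mathcal Q\subseteq\mathcal D$ with the following property. Let $M$ be any CAM with non-affine mechanisms in $\mathcal A$ and noise densities in $\mathcal Q$, and let $\mathcal S$ be any design. Consider all CAMs on $V$ with mechanisms in $\mathcal A$, arbitrary DAGs and arbitrary noise laws. Those that are $\mathcal S$-equivalent to $M$ are exactly those obtained from $M$ by zero or more successive detachments.

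In particular, the following are equivalent:

1. the marginals determine the DAG;
2. they determine the joint distribution;
3. they determine the whole model;
4. $G$ has no detachable set.

The next two corollaries hold in the setting of Theorem 1.

**Corollary 1.**

(a) Every maximal sequence of detachments ends in the same graph, the *core*. An edge and its mechanism are shared by all equivalent models if and only if the edge is in the core.

(b) The core can be computed in polynomial time. It depends on $\mathcal S$ only through which pairs are measured together.

(c) The core contains every path $a\to\cdots\to b$ or $a\leftarrow\cdots\leftarrow s\to\cdots\to b$ whose endpoints are measured together.

By (c), the paths that make a pair invisible within one dataset become identifiable once the datasets are combined.

**Example 1.** In the chain $1\to2\to\cdots\to p$, the edge into $j$ is detachable exactly when no dataset meets both $\{1,\dots,j-1\}$ and $\{j,\dots,p\}$. So the two disjoint datasets $\{1,p\}$ and $\{2,\dots,p-1\}$ identify the chain.

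We also obtain a full answer for the design of Schkoda et al. (2025).

**Corollary 2.** Let $\mathcal S=\{V\setminus\{a\},V\setminus\{b\}\}$. Identifiability fails if and only if, possibly after exchanging $a$ and $b$, the vertex $a$ has no parents, $b$ is its only child, and $b$ has no children.

**Example 2.** Schkoda et al. observe that $z\to a\to b$ cannot be recovered from its two marginal graphs. By Corollary 2, it can be recovered from the two marginal distributions. Their example $a\to b\leftarrow z$ is of the only type that remains unidentifiable.

**Remark 1.** Some condition on the noise is unavoidable. The graph $2\leftarrow1\to3$ has no detachable set for $\mathcal S=\{\{1\},\{2,3\}\}$. Yet if $n_1$ is symmetric, replacing both mechanisms $f(t)$ by $f(-t)$ preserves the marginals. Typical members of $\mathcal D$ are rough, and Theorem 1 makes no claim about any particular smooth family. We treat smooth noise next.

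### 3.2 Utilizing regression on bivariate marginals

**Assumption 1.** Each $n_j$ has mean zero, finite variance and a density $q_j$ that extends holomorphically to a strip. For some $C,\rho>0$, we have $|q_j(t+z)|\le Cq_j(t)$ for all real $t$ and complex $|z|\le\rho$.

This holds for logistic noise and for Student noise with more than two degrees of freedom. The inequality is preserved under convolution. Hence the assumption also holds for any centered finite-variance noise with an independent logistic component, however small.

Fix $k\ge0$. Let $\mathcal F$ be the Banach space of functions on $\mathbb R$ with bounded continuous derivatives of orders $0,\dots,k$. For fixed $G$ and noises, *generic mechanisms* means an open dense subset of the product of one copy of $\mathcal F$ per edge.

**Definition 3 (visible sink).** Let $A\neq\emptyset$ and $c\notin A$. We call $c$ a *visible sink* over $A$ if, for every $a\in A$, the pair $(a,c)$ is visible with respect to $A\cup\{c\}$ and $c$ is not a parent of $a$.

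Let $R_{c|A}$ be the least-squares regression of $x_c$ on sums $\sum_{a\in A}h_a(x_a)$ with square-integrable terms. Consider the condition

$$\mathbb E\big[x_c^2-R_{c|A}^2\,\big|\,x_a\big]\ \text{ is constant for every }a\in A. \tag{3}$$

The regression and Eq. (3) depend only on the law of $x_A$ and the laws of the pairs $(x_a,x_c)$.

**Lemma 2.** Under Assumption 1, the following hold for generic mechanisms.

(a) Eq. (3) holds if and only if $c$ is a visible sink over $A$.

(b) In that case $c\notin\mathrm{an}(A)$, the residual $x_c-R_{c|A}$ is independent of $x_A$, and $R_{c|A}=\sum_{a\in A\cap\mathrm{pa}(c)}f_{ca}(x_a)+\text{const}$. The law of the residual is determined by those of $x_c$ and $R_{c|A}$.

(c) $\mathrm{Cov}(x_i,x_j)\ne0$ if and only if $\mathrm{an}(i)\cap\mathrm{an}(j)\neq\emptyset$.

Whenever Eq. (3) holds, we can therefore compute the law of $x_{A\cup\{c\}}$, although it was never observed. This step can be repeated.

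**Theorem 2.** Fix any DAG and noises satisfying Assumption 1. For generic mechanisms, the model is determined by its bivariate marginals among all CAMs with measurable mechanisms and square-integrable terms. Here mechanisms are compared almost everywhere.

Every pair is needed for a design to work for all DAGs. If no dataset contains both $i$ and $j$, Lemma 1 applies to the DAG whose only edge is $i\to j$.

Gaussian noise violates Assumption 1, but needs no genericity at all.

**Proposition 2.** Consider two systems of the form (1) with square-integrable terms and nondegenerate Gaussian noise vectors, possibly with correlated coordinates. If their bivariate marginals agree, so do their joint distributions.

With independent Gaussian noises and nonlinear, three times differentiable mechanisms, the joint distribution determines the DAG within that class (Peters et al., 2014, Corollary 31). Hence so do the bivariate marginals.

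## 4 SEARCH METHODS

### 4.1 Limitations of merging marginal graphs

Constraint-based integration methods merge the conditional independences of the individual datasets. I-CAM-UV (Suzuki et al., 2026) merges their visible edges, visible non-edges and invisible pairs. These summaries can be insufficient unless some dataset is almost complete.

**Example 3.** Let $p\ge5$. Take the two complete DAGs with orders $(z_1,\dots,z_{p-2},a,b)$ and $(z_1,\dots,z_{p-2},b,a)$. Neither has any d-separation.

A dataset with at most $p-3$ variables omits some $z_i$. Every pair in that dataset involving $a$ or $b$ is then joined by a UCP or UBP through $z_i$, in both graphs. The remaining pairs have the same status in both graphs. So these summaries cannot orient the edge between $a$ and $b$. By Theorems 1 and 2, the datasets of size two generically identify the entire model.

### 4.2 Proposed search method

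The following procedure works with the population bivariate marginals.

**Algorithm 1: CAM-Pairs**

1. For each $i$, compute $N(i)=\{j:\mathrm{Cov}(x_i,x_j)\neq0\}$. Set $A_0\leftarrow\emptyset$.
2. For each inclusion-minimal set $N$ among the $N(i)$, let $K=\{i:N(i)=N\}$. Find $r\in K$ for which `grow`$(\{r\},K)$ reaches all of $K$, and add $r$ to $A_0$.
3. Return the model produced by `grow`$(A_0,V)$.

**Algorithm 2:** `grow`$(A,W)$

1. Treat the members of $A$ as sources. Store the product of their marginals as the law of $x_A$.
2. While some $c\in W\setminus A$ satisfies Eq. (3):
   - Record $R_{c|A}$ as the sum of the mechanisms of $x_c$.
   - Obtain its noise law by dividing the characteristic function of $x_c$ by that of $R_{c|A}$.
   - Extend the stored law by this equation, and add $c$ to $A$.

**Theorem 3.** In the setting of Theorem 2, CAM-Pairs returns the true DAG, mechanisms and noise laws. It uses $O(p^3)$ additive regressions and checks of Eq. (3).

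## 5 CONCLUSIONS

For analytic CAMs with generic noise, overlapping datasets leave exactly one kind of ambiguity: detachable parents can be absorbed into the noise of their child. For smooth noise and generic mechanisms, measuring all pairs identifies the model constructively.

Our results assume that all datasets come from one distribution and that every variable is measured somewhere. They concern population distributions, and we give no finite-sample guarantee. The proof of Theorem 1 does not yield an estimator. A complete criterion for a prescribed smooth noise law, when some pairs are unmeasured, remains open.

## A RELATED WORKS

Constraint-based integration was developed by Tillman et al. (2008), Triantafillou et al. (2010) and Tillman and Spirtes (2011). Dhir and Lee (2020) add bivariate orientation methods. Hyttinen et al. (2012) treat linear models with experiments. Huang et al. (2020) and Suzuki et al. (2026) allow distributions to change between datasets, which we do not.

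Several ingredients of our proofs have precedents. The set $\Omega$ below is modeled on the algebraically independent numbers of von Neumann (1928). Parthasarathy et al. (1962) showed that typical distributions are indecomposable, a phenomenon that also underlies Theorem 1. Boeken et al. (2024) use total-variation genericity to justify faithfulness. That additive regression involves only bivariate distributions is classical (Buja et al., 1989). Schultheiss and Bühlmann (2024) use dependence of residuals to detect hidden parents. Proposition 2 applies the usual uniqueness argument for exponential families.

## B PROOFS

### B.1 Proofs of Proposition 1 and Lemma 1

Let $j\in\mathrm{an}(S)$ and $X'=\mathrm{an}_{G^-}(S)$. Both conditions in Proposition 1 imply $I\cap X'=\emptyset$, so assume this. The only edges of $G$ entering $X'$ from outside go from $I$ to $j$. Hence there is no UBP, and there is a UCP exactly when $X'$ meets $\mathrm{an}(I)$. This proves Proposition 1.

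For Lemma 1, if $j\notin\mathrm{an}(S)$, the equations generating $x_S$ do not change. Otherwise $x_{X'}$ is a function of $(n_v)_{v\in X'\setminus\{j\}}$ and of $n_j+\sum_{i\in I}f_{ji}(x_i)$. By Eq. (2), the last variable is independent of the others. Replacing it by an independent copy preserves the law of $x_{X'}$. ∎

### B.2 Proof of Theorem 1

We first prove the theorem for special noise laws with atoms. A category argument then transfers it to densities.

**A set with no accidental analytic relations.** Number the nodes of the infinite binary tree so that the root is $1$ and the children of $k$ are $2k$ and $2k+1$. Put $\delta_k=4^{-k!}$. Let $\Omega$ be the set of sums $\sum_{k\in\sigma}\delta_k$ over infinite branches $\sigma$.

If two branches separate just after node $k$, their sums differ by an amount in $[\delta_{2k}/2,\,2\delta_{2k}]$. Thus $\Omega$ is a Cantor set. Fix disjoint uncountable compact subsets $\Omega_1,\dots,\Omega_p$, and write $\Omega_W=\prod_{v\in W}\Omega_v$.

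**Lemma 3.** For every real-analytic $H$ on $\mathbb R^r$ there is a countable $D\subset\Omega$ with the following property. Suppose $H(\omega)=0$ with $\omega\in\Omega^r$. Replace each value outside $D$ by an arbitrary real number, using the same replacement at all its occurrences in $\omega$. Then $H$ still vanishes.

*Proof.* We begin with an estimate. Let $h$ be a nonzero analytic germ at $0\in\mathbb R^r$. Let $\epsilon\to0$ along a sequence with nonzero coordinates such that $\log|\epsilon_{l+1}|/\log|\epsilon_l|\to\infty$ for each $l<r$. We claim that, for some $K$, eventually

$$|h(\epsilon)|\ge|\epsilon_r|^K. \tag{4}$$

Write $h=z_r^d\,(h_0(z_1,\dots,z_{r-1})+z_rh_1(z))$ with $h_0\not\equiv0$. If $r=1$, then $h_0$ is a nonzero constant. Otherwise $|h_0|\ge|\epsilon_{r-1}|^{K'}$ eventually, by induction. In both cases $|h_0|/|\epsilon_r|\to\infty$, which gives Eq. (4) with $K=d+1$.

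Now let $h\not\equiv0$ be analytic on $\mathbb R^r$, and let $\alpha\in\Omega^r$ have distinct coordinates. Suppose that zeros $\alpha'\in\Omega^r$ of $h$ converge to $\alpha$, with $\alpha'_l\ne\alpha_l$ for every $l$. Let $k_l$ be the node at which the branches of $\alpha_l$ and $\alpha'_l$ separate. These nodes tend to infinity along different branches, so they are eventually distinct. After passing to a subsequence and reordering coordinates, $k_1<\dots<k_r$. Then Eq. (4) applies to $h(\alpha+\cdot)$ and $\epsilon=\alpha'-\alpha$, a contradiction.

So $\alpha$ has a neighborhood in which every zero of $h$ in $\Omega^r$ shares a coordinate with $\alpha$. Countably many such neighborhoods cover the tuples with distinct coordinates. Let $D_h$ collect the coordinates of their centers. Then $h$ does not vanish at any tuple of distinct points of $\Omega\setminus D_h$.

Finally, put $D^0=\emptyset$. Obtain $D^{t+1}$ from $D^t$ by adding $D_h$ for every nonzero $h$ that arises from $H$ by equating some arguments and fixing others at points of $D^t$. The set $D=\bigcup_tD^t$ is countable.

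Given a zero $\omega$ of $H$, fix its coordinates that lie in $D$, and introduce one variable for each remaining value. The resulting function $h$ vanishes at a tuple of distinct points outside $D$. If $h$ were nonzero, this would contradict $D_h\subseteq D$. ∎

**Noise of Cantor type.** For a bounded random vector $Y$, let $\mathrm{At}(Y)$ be the closure of its set of atoms. Say that the noises are of *Cantor type* if they are bounded and $\mathrm{At}(n_v)=\Omega_v$ for each $v$. We use two facts.

First, $\mathrm{At}(Y+Y')=\mathrm{At}(Y)+\mathrm{At}(Y')$ for independent bounded $Y,Y'$.

Second, for an analytic map $\Phi$ and independent bounded scalars $y_l$,

$$\mathrm{At}(\Phi(y_1,\dots,y_r))=\Phi\Big(\prod_l\mathrm{At}(y_l)\Big), \tag{5}$$

provided every $y_l$ has an atom. To see this, split each law into atomic and non-atomic parts. By Fubini's theorem, the zero set of a nonzero analytic function is null for a product of non-atomic measures. So if a value has positive probability, $\Phi$ equals it identically after some arguments are fixed at atoms. That value is therefore attained with all arguments at atoms. The converse is clear, and taking closures gives Eq. (5).

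**Lemma 4.** Let the noises be of Cantor type. Let $\Phi(z_W)$ be analytic and depend on every $z_v$, $v\in W$.

(a) There is a countable $D_\Phi$ such that, if $\omega,\omega'\in\Omega_W$, $\Phi(\omega)=\Phi(\omega')$ and no coordinate of $\omega$ is in $D_\Phi$, then $\omega=\omega'$.

(b) Let $\Psi$ be an analytic function of finitely many independent copies of the noises. Suppose $\Psi+m$ has the law of $\Phi(n_W)$, where $m$ is independent of the copies. Then there is $T\subseteq W$ such that $\Psi$ depends on exactly one copy of each $n_v$, $v\in T$, and on no others. Viewing $\Psi$ as a function of $z_T$, we have

$$\Phi(z_W)=\Psi(z_T)+\Xi(z_{W\setminus T}),$$

and $m$ has the law of $\Xi(n_{W\setminus T})$.

*Proof.* (a) Apply Lemma 3 to $\Phi(z)-\Phi(z')$. The equality persists when the values $\omega_v$ are varied freely. Its left side depends on each of them, so each occurs in $\omega'$. Since the $\Omega_v$ are disjoint, $\omega'_v=\omega_v$.

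(b) Let $y_1,\dots,y_r$ be the copies on which $\Psi$ depends, with $y_l$ a copy of $n_{v_l}$. The variable $m$ is bounded, and

$$\Phi(\Omega_W)=\Psi\Big(\prod_l\Omega_{v_l}\Big)+\mathrm{At}(m). \tag{6}$$

Fix $c\in\mathrm{At}(m)$, and take $D$ from Lemma 3 for $\Psi(y)+c-\Phi(z)$. Choose distinct $\alpha_l\in\Omega_{v_l}\setminus D$. By Eq. (6), $\Psi(\alpha)+c=\Phi(\omega)$ for some $\omega\in\Omega_W$.

This equality persists when the $\alpha_l$ are varied. Hence each $\alpha_l$ occurs in $\omega$, necessarily as $\omega_{v_l}$. So the $v_l$ are distinct and form a set $T\subseteq W$. With $\omega^c=\omega_{W\setminus T}$, we obtain

$$\Psi(z_T)+c=\Phi(z_T,\omega^c)\quad\text{for all }z_T. \tag{7}$$

Now take any $\omega\in\Omega_W$ with no coordinate in $D_\Phi$. By Eqs. (6) and (7), $\Phi(\omega)=\Phi(\beta,\omega^c)$ for some $\beta\in\Omega_T$ and some $c$. Part (a) gives $\omega_{W\setminus T}=\omega^c$.

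Thus, for $v\in T$, the derivative $\partial_v(\Phi-\Psi)$ vanishes on $\mathbb R^T\times\prod_{u\in W\setminus T}(\Omega_u\setminus D_\Phi)$. An analytic function vanishing on a product of uncountable sets is zero. This proves the decomposition.

The characteristic function of the bounded variable $\Psi$ has isolated zeros. Dividing by it gives the law of $m$. ∎

Write the solution of Eq. (1) as $x_j=\Phi_j(n)$.

**Lemma 5.** Let the mechanisms be analytic and non-affine. For every nonconstant analytic $h$, the function $h\circ\Phi_j$ depends on $z_v$ if and only if $v\in\mathrm{an}(j)$.

*Proof.* The map $z\mapsto x$ is a bijection of $\mathbb R^p$. In the coordinates $x$, the derivative $\partial\Phi_j/\partial z_v$ is the sum, over directed paths from $v$ to $j$, of $\prod_{i\to k}f'_{ki}(x_i)$.

If there is such a path, choose a longest one. Differentiate the sum once in $x_i$ for each vertex $i\neq j$ on it. Every other path misses one of these vertices. Only $\prod_{i\to k}f''_{ki}(x_i)$ remains, and it is not identically zero.

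Finally, $h'\circ\Phi_j\not\equiv0$ because $\Phi_j$ is onto. A product of nonzero analytic functions is nonzero, so the chain rule completes the proof. ∎

**Lemma 6.** Let $M$ have analytic non-affine mechanisms and noises of Cantor type. Every $\mathcal S$-equivalent CAM with analytic mechanisms arises from $M$ by successive detachments.

*Proof.* Let the other model have DAG $G'$, parent sets $\mathrm{pa}'$, mechanisms $g_{ab}$, noises $m_a$ and variables $x'_a$. Normalize all mechanisms to vanish at $0$. Ancestors refer to $G$ unless indicated. Since $\mathcal S$ covers $V$, each $x'_a$ has the law of $x_a$.

Take independent copies $n_{v,u}$ of $n_v$, for $u,v\in V$. For a labeling $\lambda$ with values in $V$, let $\Phi_a[\lambda]$ denote $\Phi_a$ evaluated at $(n_{v,\lambda(v)})_{v\in\mathrm{an}(a)}$.

*Step 1: the form of the other model.* We prove the following by induction along a causal order of $G'$.

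- (i) $\mathrm{pa}'(a)\subseteq\mathrm{pa}(a)$, and $g_{ab}=f_{ab}$ for $b\in\mathrm{pa}'(a)$.
- (ii) With $I_a=\mathrm{pa}(a)\setminus\mathrm{pa}'(a)$, the noise $m_a$ has the law of $n_a+\sum_{i\in I_a}f_{ai}(x_i)$.
- (iii) We may realize $m_a$ as a function of the copies $n_{\cdot,a}$ so that $x'_a=\Phi_a[\lambda_a]$. Here $\lambda_a=\lambda_b$ on $\mathrm{an}(b)$ for each $b\in\mathrm{pa}'(a)$, and $\lambda_a\equiv a$ on $\{a\}\cup\mathrm{an}(I_a)$.

Apply Lemma 4(b) to $\Phi_a$ and $\Psi=\sum_{b\in\mathrm{pa}'(a)}g_{ab}(\Phi_b[\lambda_b])$. We obtain a set $T\subseteq\mathrm{an}(a)$, a labeling $\lambda$ on $T$ recording the copies used by $\Psi$, and a decomposition $\Phi_a=\Psi(z_T)+\Xi(z_{\mathrm{an}(a)\setminus T})$.

Call $i\in\mathrm{pa}(a)$ *mixed* if $\mathrm{an}(i)$ meets both $T$ and its complement. The sum of $f_{ai}(\Phi_i)$ over mixed parents is a function of $z_T$ plus a function of the other variables. Suppose $i$ is the last mixed parent in a causal order of $G$. The derivative of this sum in $z_i$ is $f'_{ai}(\Phi_i)$. By Lemma 5 it depends on variables from both groups, which is impossible. Hence no parent is mixed.

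Let $J=\{b\in\mathrm{pa}(a):\mathrm{an}(b)\subseteq T\}$. As an identity between functions of the copies,

$$\sum_{b\in\mathrm{pa}'(a)}g_{ab}(\Phi_b[\lambda_b])=\sum_{b\in J}f_{ab}(\Phi_b[\lambda])+\mathbf 1_{\{a\in T\}}\,n_{a,\lambda(a)}+\text{const}. \tag{8}$$

Regard the term containing $n_{a,\lambda(a)}$ as indexed by $a$. We cancel terms in reverse causal order of $G$. When index $b$ is reached, the remaining terms that depend on a copy of $n_b$ are exactly those indexed by $b$. So $b$ indexes a term on both sides or on neither. In particular $a\notin T$.

If $b$ indexes a term on both sides, then $\lambda_b(b)=\lambda(b)$. Differentiating in this copy gives

$$g'_{ab}(\Phi_b[\lambda_b])=f'_{ab}(\Phi_b[\lambda]).$$

By Lemma 5, the right side depends on $n_{v,\lambda(v)}$ for every $v\in\mathrm{an}(b)$. Hence $\lambda_b=\lambda$ on $\mathrm{an}(b)$. Then $g_{ab}=f_{ab}$, and the two terms cancel.

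It follows that $\mathrm{pa}'(a)=J$, $T=\mathrm{an}(J)$ and $\Xi=z_a+\sum_{i\in I_a}f_{ai}(\Phi_i)$. Realize $m_a$ by evaluating $\Xi$ at the copies $n_{\cdot,a}$. Let $\lambda_a$ equal $\lambda$ on $T$ and $a$ elsewhere. This proves (i)–(iii).

*Step 2: variables measured together use the same copies.* Let $a,b\in S\in\mathcal S$. Give the copies distinct values $\alpha_{v,u}\in\Omega_v\setminus(D_{\Phi_a}\cup D_{\Phi_b})$. By Eq. (5), the resulting value of $(x'_a,x'_b)$ lies in $\mathrm{At}(x'_a,x'_b)=\mathrm{At}(x_a,x_b)$. It therefore equals $(\Phi_a(\omega),\Phi_b(\omega))$ for some $\omega\in\Omega_V$.

For a common ancestor $v$, Lemma 4(a) gives $\alpha_{v,\lambda_a(v)}=\omega_v=\alpha_{v,\lambda_b(v)}$. Thus

$$\lambda_a=\lambda_b\quad\text{on }\mathrm{an}(a)\cap\mathrm{an}(b). \tag{9}$$

*Step 3: the missing parents are detachable.* Remove the nonempty sets $I_j$ in reverse causal order of $G$. When $j$ is reached, the equations of its ancestors are still unchanged.

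Suppose Eq. (2) fails for $I_j$ in the current graph. Then there are $a,b$ in one dataset and $v\in\mathrm{an}(I_j)$ with two directed paths. One goes from $j$ to $a$. The other goes from $v$ to $b$ and avoids the edges from $I_j$ to $j$.

The first path enters only vertices already processed, so it lies in $G'$. By (iii), $\lambda_a(v)=\lambda_j(v)=j$.

On the second path we start with $\lambda_v(v)=v\ne j$. Along an edge $i\to k$ of $G'$, we have $\lambda_k(v)=\lambda_i(v)$. Along any other edge $i\to k$, we have $i\in I_k$ and $k\neq j$, so $\lambda_k(v)=k\neq j$. Hence $\lambda_b(v)\neq j$, contradicting Eq. (9).

Each removal is therefore a detachment. By (i) and (ii), the final model is the given one. ∎

**Passing to densities.** We use the following principle. If a weakly closed set $B$ of $p$-tuples of laws contains no tuple of Cantor type, then $B\cap\mathcal D$ is closed and nowhere dense in $\mathcal D$.

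Closedness is immediate. Suppose $B\cap\mathcal D$ has an interior point. Then it has a compactly supported interior point $q$. For small $\eta>0$, it contains $(1-\eta)q+\eta q'$ for all $q'\in\mathcal D$. Let $q'_v$ converge weakly to a purely atomic law whose atoms are dense in $\Omega_v$. The limiting tuple lies in $B$ and is of Cantor type, a contradiction.

By Montel's theorem, $\mathcal A_N$ is a compact metric space under locally uniform convergence. Fix $N$, a DAG $G$, a design $\mathcal S$ and an ordering $\pi$ of $V$. Consider the pairs $(f,g)$ of arrays with entries in $\mathcal A_N$ such that $f$ is supported on $G$ and $g$ is compatible with $\pi$. They form a compact metric space.

Require further that $f$ be non-affine on each edge, and that $g$ differ from the finitely many arrays obtained from $f$ by zero or more detachments. These conditions define an open subset, which is a countable union of compact sets $K$.

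For each such $K$, let $B_K$ consist of the noise laws $\mu$ for which there are $(f,g)\in K$ and noise laws $\nu$ making $(f,\mu)$ and $(g,\nu)$ $\mathcal S$-equivalent. By Lemma 6, $B_K$ contains no tuple of Cantor type.

The set $B_K$ is weakly closed. Indeed, let $\mu^t\to\mu$ with witnesses $(f^t,g^t,\nu^t)$. Pass to a subsequence with $(f^t,g^t)\to(f,g)\in K$. The joint laws of $(f^t,\mu^t)$ converge to that of $(f,\mu)$. The joint laws of $(g^t,\nu^t)$ have the same univariate marginals, so they are tight. Let $P'$ be a subsequential limit. It has the required $\mathcal S$-marginals.

The residual maps $x\mapsto(x_j-\sum_ig^t_{ji}(x_i))_j$ converge locally uniformly. So the law of the $g$-residuals under $P'$ is a weak limit of product laws, and hence a product law. Thus $\mu\in B_K$.

Next fix $N$, $G$, $j$ and a nondegenerate interval with rational endpoints. Consider the $\mu$ for which some $f$ on $G$ with entries in $\mathcal A_N$ makes the characteristic function of $x_j$ vanish on that interval. This set is weakly closed by compactness. It contains no tuple of bounded noises.

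Let $\mathcal Q$ be the complement in $\mathcal D$ of these countably many sets of both kinds. It is residual.

For noise in $\mathcal Q$, any equivalent model has the same mechanisms as some model obtained by detachments. By Lemma 1, these two models have the same univariate marginals, whose characteristic functions are nonzero on dense sets. Dividing characteristic functions along a causal order shows that their noise laws agree. Together with Lemma 1, this proves the description of the equivalent models.

A detachment changes the DAG, so statements 1, 3 and 4 are equivalent. The design $\{V\}$ admits no detachment, so a model different from $M$ has a different joint law. Hence statement 2 is equivalent to them. ∎

### B.3 Proof of Corollary 1

(a) If $I$ is detachable from $j$ in a graph, then in any subgraph the remaining parents of $j$ in $I$ form a detachable or empty set. So a subgraph without detachable sets survives every sequence of detachments. Any two terminal graphs therefore contain each other. The second statement follows from Theorem 1.

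(b) Join two parents of $j$ when they have a common ancestor, and call the connected components *blocks*. Applying Eq. (2) to a dataset containing $j$ shows that a detachable $I$ is a union of blocks.

Each block $I_1\subseteq I$ is itself detachable. Indeed, a directed path from $\mathrm{an}(I_1)$ to a dataset $S$ with $j\in\mathrm{an}(S)$ uses an edge $i\to j$ with $i\in I$, and then $i\in I_1$. It therefore suffices to test blocks, which takes polynomially many reachability computations. A failure of Eq. (2) is witnessed by at most two members of $S$.

(c) Such a path, viewed as a subgraph, has no detachable set. It survives by the argument in (a). ∎

### B.4 Proof of Corollary 2

A parent measured together with $j$ cannot belong to a set detachable from $j$. Up to symmetry, the only candidate is thus $I=\{a\}$ and $j=b$. For $S=V\setminus\{a\}$, Eq. (2) says that $a$ has no parent and no other child. The set $S=V\setminus\{b\}$ contains $a$, so Eq. (2) requires $b\notin\mathrm{an}(S)$. This says that $b$ has no child. ∎

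### B.5 Proof of Lemma 2

Follow a path from $c$ until it first meets $A$. This shows that $c$ fails to be a visible sink exactly when, for some $a\in A$, there is a path of one of the following forms with interior outside $A\cup\{c\}$:

$$\text{(I) } a\to\cdots\to u\to c,\qquad \text{(II) } a\leftarrow\cdots\leftarrow s\to\cdots\to u\to c,\qquad\text{(III) } c\to\cdots\to a.$$

Here $u$ and $s$ are interior vertices and may coincide.

**Visible sinks.** If there is no such path, then $c\notin\mathrm{an}(A)$, and no parent of $c$ outside $A$ shares an ancestor with $A$. So $e=n_c+\sum_{u\in\mathrm{pa}(c)\setminus A}f_{cu}(x_u)$ is independent of $x_A$. Consequently $R_{c|A}$ has the stated form, and the conditional expectation in Eq. (3) equals $\mathrm{Var}(e)$.

Since $R_{c|A}$ is bounded, its characteristic function has isolated zeros. This determines the residual law. We have proved the "if" part of (a), and the conclusions of (b) for every visible sink.

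**Analytic dependence on the mechanisms.** Assumption 1 implies that each $q_j$ is positive and bounded. Let $\Lambda$ be the product measure with density $\prod_jq_j$. The model has $\Lambda$-density

$$w_f(x)=\prod_j\frac{q_j\big(x_j-\sum_if_{ji}(x_i)\big)}{q_j(x_j)}.$$

Iterating the inequality in Assumption 1 bounds $w_f$ above and away from zero. Cauchy's estimates give $|q_j^{(l)}|\le C\,l!\,\rho^{-l}q_j$. Hence $f\mapsto w_f\in L^\infty(\Lambda)$ is continuous, and is real-analytic along every line.

The additive functions of $x_A$ form a closed subspace of $L^2(\Lambda)$, because their centered components are orthogonal. Let $\Pi$ be the projection onto it. The regression $R=R_{c|A}$ solves $\Pi(w_fR)=\Pi(w_fx_c)$. On this subspace, the operator $R\mapsto\Pi(w_fR)$ is self-adjoint and bounded below by $\inf w_f>0$, so it is invertible.

It follows that $R\in L^2(\Lambda)$ is continuous in $f$ and analytic along lines. The same holds for $\mathrm{Cov}(x_i,x_j)$, and for $\mathrm{Cov}(x_c^2-R^2,\phi(x_a))$ with any bounded $\phi$. If such a functional is nonzero at one array $f$, it is nonzero on an open dense set.

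There are finitely many choices of $A,c,i,j$, so it suffices to give one example for each. We also intersect with the open dense set on which all mechanisms are nonconstant.

**Covariances.** If distinct $i,j$ share an ancestor, they are joined by a directed path or by a path $i\leftarrow\cdots\leftarrow s\to\cdots\to j$. Put $\tanh$ on its edges and $0$ elsewhere. Given the top variable of the path, $x_i$ and $x_j$ are independent with strictly increasing conditional means. Their covariance is therefore positive. Variables without a common ancestor are independent. This proves (c).

**Failure of Eq. (3).** Given a path of type (I), (II) or (III), set all mechanisms off the path to zero. Then $R_{c|A}=\mathbb E[x_c\mid x_a]$. It suffices to make $\mathrm{Var}(x_c\mid x_a)$ nonconstant.

For types (I) and (II), put $h\in\mathcal F$ on $u\to c$ and $\tanh$ on the other edges. Then

$$\mathrm{Var}(x_c\mid x_a)=\mathrm{Var}(h(x_u)\mid x_a)+\mathrm{Var}(n_c).$$

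Suppose this is constant for every $h$. By bounded convergence, the same holds for $h=\mathbf 1_{(-\infty,y]}$. Let $F$ be the conditional distribution function of $x_u$ given $x_a$. Almost surely, $F(y)(1-F(y))$ is then nonrandom for all rational $y$. A continuous, strictly increasing distribution function is determined by $F(1-F)$. So $x_u$ and $x_a$ are independent, contradicting their positive covariance.

For type (III), put $h$ on the first edge and $\tanh$ on the others. The density of $(x_c,x_a)$ is $q_c(t)\,\kappa(y\mid h(t))$, where $\kappa$ is positive, bounded and continuous in its second argument. Suppose the conditional variance is constant for all $h\in\mathcal F$. Dominated convergence extends this to $h=\mathbf 1_B$ for any compact interval $B$.

Choose a small interval $B$ around $0$ with $\mathbb E[x_c\mid x_c\in B]=0$ and $\mathbb E[x_c^2\mid x_c\in B]<\mathbb E x_c^2$. Then $\mathbb E[x_c\mid x_a]=0$, and $\mathrm{Var}(x_c\mid x_a)$ is a nonconstant affine function of $\Pr(x_c\in B\mid x_a)$. This probability is not constant, because $\mathbb E[x_a\mid x_c\in B]>\mathbb E[x_a\mid x_c\notin B]$. This contradiction completes the proof. ∎

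### B.6 Proof of Theorem 2

Take another CAM with the same bivariate marginals, and center its noises. We show by induction that the two laws agree on each initial segment $A$ of its causal order. This is clear for $|A|=1$.

Let the next equation of the other model be $x_c=R+m_c$, with $R$ additive in $x_A$. The quantities $\mathbb E[x_c-R\mid x_a]$ and $\mathbb E[x_c^2-R^2\mid x_a]$ depend only on the laws of $x_A$ and $(x_a,x_c)$. They therefore agree in the two models. In the other model they equal $0$ and $\mathrm{Var}(m_c)$.

So $R=R_{c|A}$ in the true model, and Eq. (3) holds. By Lemma 2, the true residual is independent of $x_A$ and has the law of $m_c$. This completes the induction.

Lemma 2 also gives $c\notin\mathrm{an}(A)$ at every step. The order is therefore causal for $G$, and $R=\sum_{a\in\mathrm{pa}(c)}f_{ca}(x_a)+\text{const}$. Since the joint density is positive, additive components are unique almost everywhere up to constants. ∎

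### B.7 Proof of Proposition 2

The map from variables to noises is a composition of shears, so it preserves Lebesgue measure. Each log-density is therefore a quadratic polynomial in additive residuals. It is a finite sum of integrable functions of at most two variables.

If the laws $P,P'$ have log-densities $\ell,\ell'$ and equal bivariate marginals, then

$$\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=\mathbb E_P[\ell-\ell']-\mathbb E_{P'}[\ell-\ell']=0.$$

Hence $P=P'$. ∎

### B.8 Proof of Theorem 3

By Lemma 2, `grow` maintains the true law of $x_A$ whenever its initial variables are independent. It adds only visible sinks.

Suppose that $A$ is closed under taking ancestors and contains every source ancestor of $c\notin A$. Then $c$ is a visible sink over $A$ if and only if $\mathrm{pa}(c)\subseteq A$. Indeed, a parent outside $A$ yields a path of type (I), and otherwise no path of types (I)–(III) exists. Consequently, if $W$ is closed under ancestors, `grow` started from the sources of $W$ reaches all of $W$ and returns its true equations.

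By Lemma 2(c), $N(i)$ is the union of the descendant sets of the source ancestors of $i$, where each vertex counts as its own descendant. The minimal sets are thus the descendant sets of single sources $s$. The corresponding $K$ consists of the vertices whose only source ancestor is $s$, and it is closed under ancestors.

The call started at $r=s$ reaches all of $K$. A call started at $r\ne s$ never adds $s$, because $s\in\mathrm{an}(r)$. So $A_0$ is the set of sources, and the last call returns the true model.

A call with target $W$ uses at most $|W|^2$ regressions. The total is at most $\sum_K|K|^3+p^2=O(p^3)$. ∎

## References

P. Boeken, P. Forré, and J. M. Mooij (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

P. Bühlmann, J. Peters, and J. Ernest (2014). CAM: Causal additive models, high-dimensional order search and penalized regression. *Annals of Statistics*, 42(6).

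A. Buja, T. Hastie, and R. Tibshirani (1989). Linear smoothers and additive models. *Annals of Statistics*, 17(2).

A. Dhir and C. M. Lee (2020). Integrating overlapping datasets using bivariate causal discovery. *AAAI*.

L. Gresele, J. von Kügelgen, J. Kübler, E. Kirschbaum, B. Schölkopf, and D. Janzing (2022). Causal inference through the structural causal marginal problem. *ICML*.

B. Huang, K. Zhang, M. Gong, and C. Glymour (2020). Causal discovery from multiple data sets with non-identical variable sets. *AAAI*.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer (2012). Causal discovery of linear cyclic models from multiple experimental data sets with overlapping variables. *UAI*.

T. N. Maeda and S. Shimizu (2021). Causal additive models with unobserved variables. *UAI*.

K. R. Parthasarathy, R. Ranga Rao, and S. R. S. Varadhan (1962). On the category of indecomposable distributions on topological groups. *Transactions of the AMS*, 102.

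J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf (2014). Causal discovery with continuous additive noise models. *JMLR*, 15.

T. Pham, T. N. Maeda, and S. Shimizu (2026). Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*. arXiv:2502.07646.

D. Schkoda, P. M. Faller, P. Blöbaum, and D. Janzing (2025). Cross-validating causal discovery via Leave-One-Variable-Out. arXiv:2411.05625.

C. Schultheiss and P. Bühlmann (2024). Assessing the overall and partial causal well-specification of nonlinear additive noise models. *JMLR*, 25(159).

H. Suzuki, K. Kanamori, T. Takagi, T. Pham, T. N. Maeda, and S. Shimizu (2026). I-CAM-UV: Integrating causal graphs over non-identical variable sets using causal additive models with unobserved variables. *AAAI*. arXiv:2603.03207.

R. E. Tillman, D. Danks, and C. Glymour (2008). Integrating locally learned causal structures with overlapping variables. *NeurIPS*.

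R. E. Tillman and P. Spirtes (2011). Learning equivalence classes of acyclic models with latent and selection variables from multiple datasets with overlapping variables. *AISTATS*.

S. Triantafillou, I. Tsamardinos, and I. Tollis (2010). Learning causal structure from overlapping variable sets. *AISTATS*.

J. von Neumann (1928). Ein System algebraisch unabhängiger Zahlen. *Mathematische Annalen*, 99.
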